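# On the Limits of the Method of Types for Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bustin and Shayevitz developed a method of types in which the type of a directed graph is its sequence of in- and out-degrees. It rests on Barvinok's theorem that a maximum entropy gives the logarithmic size of every type class on $n$ vertices to within $O(n\ln n)$. We show that this principle fails at the leading order $n^2$ once there are three edge symbols, as in the joint type of a graph and a subgraph. For all large $n$ we construct three ternary $n\times n$ arrays, each differing from the next in one cell. The first has maximum entropy zero. The second is the only member of its class, although its maximum entropy is at least $n^2/500$. The class of the third has at least $e^{n^2/500}$ members. With $q$ symbols and $n$ large in terms of $q$, a class with one member can have maximum entropy $(\ln q-2\ln\ln q-O(1))n^2$, against the trivial limit $n^2\ln q$. Given a ternary array, it is NP-hard to distinguish a class of size one from a class of size at least $e^{n^2/500}$. For a single graph, fixed small $\delta$ and $n\to\infty$, we show that relaxing every degree by $\delta n$ costs $\Theta(\sqrt\delta)\,n^2$ nats in the worst case. This corrects a lemma of Bustin and Shayevitz.

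## I. Introduction

Many coding theorems reduce to counting. In the method of types [3], sequences are grouped by their empirical distribution, and the size of each group is read off an entropy. The estimate holds over every finite alphabet, so it applies to pairs of sequences as well. This is how conditional entropy and mutual information enter the theory.

Bustin and Shayevitz [1] carried this approach over to directed graphs, in order to study compression with a distortion constraint at every vertex. Their *edge-type* records the in- and out-degree of each vertex, and the required counting estimate is due to Barvinok [4]. They obtained upper and lower bounds on a rate-distortion function. In closing, they observe that these bounds resemble a mutual information but have not been identified as one. As a possible remedy they point to the finer conditional type of [2], which treats added and removed edges separately. Together with the type of the source graph, this finer type is the joint edge-type of two graphs.

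We ask how far the method extends in this direction, and find that the boundary lies between two symbols and three.

- With two symbols, changing one edge changes the maximum entropy by at most $4n$. Changing every degree by less than $\delta n$ changes it by at most $4\sqrt\delta\,n^2$, and the square root is necessary (Theorem 2).
- With three symbols and $n$ large, changing one cell can change the maximum entropy, or the logarithm of the class size, from $0$ to $\Omega(n^2)$. The two quantities can also differ from each other by $\Omega(n^2)$ (Theorem 3).
- With $q$ symbols, their largest difference is $(1-o(1))\,n^2\ln q$, where first $n\to\infty$ and then $q\to\infty$ (Theorem 4).
- Unless $\mathrm P=\mathrm{NP}$, no quantity computable in polynomial time gives the logarithmic size of every ternary class to within $o(n^2)$, even when a member of the class is supplied (Theorem 5).

The last three results come from one construction. A chain of about $2\log_2 n$ stages doubles a disturbance at every stage. A stage carrying $f$ units needs only $O(\sqrt f)$ rows and columns. The whole chain therefore fits in $O(n)$ rows and columns, and one cell controls $\Omega(n^2)$ others.

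### A. Paper Structure

Section II states the counting and compression problems, and Section III reviews earlier work. Section IV treats a single graph. Section V gives the ternary construction, and Section VI extends it to large alphabets. Section VII proves the hardness result and returns to compression. Section VIII is a summary. Three proofs appear in the Appendix.

### B. Notation

Logarithms are natural, and $h$ is the binary entropy function. Graphs are directed, have vertex set $[n]$, and may have loops. We identify a graph with its adjacency matrix.

An *array* is a matrix $X\in\Sigma^{I\times J}$ over a finite alphabet $\Sigma$. A *random array* $p=(p_{ij})$ has independent cells, where $p_{ij}$ is a distribution on $\Sigma$. Its entropy is $H(p)=\sum_{i,j}H(p_{ij})$. We regard an array as a deterministic random array.

### C. Main Definition - Joint Edge Type

**Definition 1.** The *type* of an array $X$ records how often each symbol occurs in each row and in each column. The *class* $\mathbf T(X)$ is the set of arrays of the same type. The *polytope* $\mathcal P(X)$ is the set of random arrays whose expected type is the type of $X$. The *maximum entropy* of the type is
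$$H^*(X)=\max_{p\in\mathcal P(X)}H(p).$$
The *joint edge-type* of two graphs $\mathcal G,\mathcal H$ is the type of the array $(\mathcal G_{ij},\mathcal H_{ij})$ over $\{0,1\}^2$.

For $\Sigma=\{0,1\}$ these are the edge-type, its class and its maximum entropy as in [1]. In that case we also allow, following [1], a restriction graph $\mathcal W$ outside which no edges may appear. For out-degrees $\mathbf r$ and in-degrees $\mathbf c$ we then write $T=(\mathbf r,\mathbf c,\mathcal W)$, $\mathcal P(T)$ and $H^*(T)$.

Unused symbols affect neither the class nor the polytope. A ternary array is therefore the same as a pair $\mathcal H\subseteq\mathcal G$, that is, a source graph and a reconstruction that only deletes edges.

## II. Counting and Compression - Problem Setting

The cell marginals of a uniform member of $\mathbf T(X)$ form a point of $\mathcal P(X)$. By subadditivity of entropy, the *gap*
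$$\Gamma(X)=H^*(X)-\ln|\mathbf T(X)|$$
is nonnegative. Entropy counts the class at leading order exactly when $\Gamma(X)=o(n^2)$.

To see the role of the gap, draw two graphs independently and uniformly from $\mathbf T(\mathcal G)$ and $\mathbf T(\mathcal H)$. By Theorem 1 below, they have the joint edge-type of $(\mathcal G,\mathcal H)$ with probability
$$\frac{|\mathbf T(\mathcal G,\mathcal H)|}{|\mathbf T(\mathcal G)|\,|\mathbf T(\mathcal H)|}=\exp\big(-I^*-\Gamma(\mathcal G,\mathcal H)+O(n\ln n)\big),\tag{1}$$
where $I^*=H^*(\mathcal G)+H^*(\mathcal H)-H^*(\mathcal G,\mathcal H)$ is the natural mutual information. The classical proof of the covering lemma uses the analogue of (1), in which the gap is negligible.

The compression problem of [1] makes sense over any alphabet.

**Definition 2.** For $n\times n$ arrays $X,Y$, let $d(X,Y)$ be $1/n$ times the largest number of disagreements in a single row or column. Let $R(X,d)$ be $n^{-2}$ times the logarithm of the size of the smallest set of arrays that contains an array within distance $d$ of each member of $\mathbf T(X)$.

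## III. Relevant Results from the Literature

We use Barvinok's estimate in the following form.

**Theorem 1** (Barvinok [4, Theorem 2.1]). *There is an absolute constant $\gamma$ with the following property. Let $W$ be a set of cells in a matrix with at most $n$ rows and at most $n$ columns, where $n\ge2$. Let $x\in[0,1]^W$ have integer row and column sums. Then the number of zero-one matrices supported on $W$ with these sums is at least*
$$\exp\Big(\sum_{(i,j)\in W}h(x_{ij})-\gamma n\ln n\Big).$$

In [4] the entropy is replaced by
$$\inf_{s,t}\Big\{\sum_{(i,j)\in W}\ln(1+e^{s_i+t_j})-\sum_i r_is_i-\sum_j c_jt_j\Big\},$$
where $r_i,c_j$ are the sums. This is at least $\sum h(x_{ij})$, because $\ln(1+e^s)\ge h(x)+sx$. Empty and full rows and columns, which are excluded in [4], can be deleted first.

Thus every binary type has gap $O(n\ln n)$. Brändén, Leake and Pak [5] give related estimates for integer matrices with bounded entries. They prescribe the sum of each row and column, whereas a type prescribes the count of every symbol. Lyu and Mukherjee [6] prove stability of the maximum entropy solution under a tameness assumption on the margins. Theorem 2 needs no such assumption.

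Arrays of a given type are also studied in discrete tomography. Deciding whether proposed counts are realizable is NP-hard for seven symbols [7], for four [8], and, by Dürr, Guiñez and Matamala [9], for three. De Loera and Onn [10] prove a universality theorem for three-way transportation polytopes. These reductions allow polynomial increases in size, and they do not address the gap of a nonempty class on the scale $n^2$.

The closest instability result is that of Alpers, Gritzmann and Thorens [11]. For lattice sets observed along three or more directions, a very small change in the data can lead to an entirely different solution. For two directions there are stability results; see van Dalen [12]. Our examples use only row and column counts, and the quantities that jump are the entropy and the number of solutions.

We borrow several ideas. Lemma 1 uses a linear certificate of uniqueness, in the tradition of additive sets [13]. Two-colored staircase blocks with undetermined diagonals appear in [9]. The doubling circuit was suggested by Simons' observation [14] that, without integrability, the marginals of three random variables need not determine the expectation of their sum. The proof of Theorem 2 adapts the argument that an acyclic integral flow of value $v$ in a simple unit-capacity network uses $O(n\sqrt v)$ edges; see [15].

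## IV. Delta Edge-Types of a Single Graph

For $T=(\mathbf r,\mathbf c,\mathcal W)$, let $\mathbf T_\delta(T)$ be the set of subgraphs of $\mathcal W$ whose degrees all differ from those of $T$ by less than $\delta n$. This is the $\delta$ edge-type class of [1], with the degree-density taken to be $n$.

**Theorem 2.**

*(a) Let $T=(\mathbf r,\mathbf c,\mathcal W)$ and $T'=(\mathbf r',\mathbf c',\mathcal W)$ have nonempty classes, and put $D=\|\mathbf r-\mathbf r'\|_1+\|\mathbf c-\mathbf c'\|_1$. Then*
$$|H^*(T)-H^*(T')|\le \pi n\sqrt{2D/3}.$$
*Consequently, for every $\delta>0$,*
$$\ln|\mathbf T_\delta(T)|\le H^*(T)+4\sqrt\delta\,n^2+2n\ln(n+1).$$

*(b) For every fixed $0<\delta\le1/100$ and infinitely many $n$, there is an unrestricted edge-type $T$, with all degrees $\Theta(n)$, such that*
$$H^*(T)=0\qquad\text{and}\qquad\ln|\mathbf T_\delta(T)|\ge\tfrac12\sqrt\delta\,n^2.$$

*Proof.* See Appendix A. ∎

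**Remark 1.** Lemma 5 of [1] asserts an upper bound with $h(\delta)$ in place of $4\sqrt\delta$. Part (b) contradicts it for small $\delta$, for example $\delta=10^{-4}$. The proof there assumes that a graph with nearly correct degrees is within $\delta n^2$ edge changes of the class, which need not hold. Part (a) supplies a replacement that still vanishes with $\delta$.

## V. Joint Edge-Types

In this section the alphabet is $\mathbb Z_3$. We first encode linear equations on a planar point set in a type, and then choose the point set.

### A. Ordered Arrays

A *point* is a rational triple $u=(u_0,u_1,u_2)$ with $u_0+u_1+u_2=0$. The *line* $(k,\lambda)$, of *direction* $k\in\mathbb Z_3$, consists of the points with $u_k=\lambda$. The three lines $(k,0)$ are the *axes*.

Label each row $i$ of an array by a point $u^i$, and each column $j$ by a line $(k_j,\lambda_j)$. Labels may repeat. The *width* of a line is the number of columns it labels. We require positive width for all three lines through each $u^i$. Rows labeled $(0,0,0)$ are *origin rows*.

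In column $j$, call the symbol $k_j$ *low* and the symbol $k_j+1$ *high*. A cell $(i,j)$ is *tied* if $u^i_{k_j}=\lambda_j$.

**Definition 3.** A labeled array is *ordered* if the following hold.

1. Every cell is low or high. It is high when $u^i_{k_j}>\lambda_j$ and low when $u^i_{k_j}<\lambda_j$.
2. Each point in use is declared positive or negative, and the origin is positive. Tied cells are low in the rows of positive points and high in the rows of negative points.

One column, the *valve column*, may be exempt from condition 2. Its line must have width one and must not be an axis.

Say that a random array *matches* $X$ if its expected symbol counts agree with those of $X$ in every column and in every non-origin row. Leaving the origin rows free will be useful in Section VI.

**Lemma 1.** *Let $X$ be ordered, let $p$ match $X$, and put*
$$\Delta_{ij}=p_{ij}(\mathrm{high})-\mathbf 1\{X_{ij}\text{ is high}\}.$$

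*(a) In a non-origin row $i$, the sum of $\Delta_{ij}$ over the columns of direction $k$ is a number $z_i$ that does not depend on $k$.*

*(b) $\Delta$ vanishes outside the tied cells.*

*(c) The function $Z(u)=\sum_{i:u^i=u}z_i$, defined for $u\ne0$, sums to zero on every line other than the axes. It is nonnegative at positive points and nonpositive at negative points.*

*(d) If $Z$ is identically zero, then $p=X$.*

*Proof.* The column counts force every $p_{ij}$ to be supported on the low and high symbols. They also give $\sum_i\Delta_{ij}=0$.

Let $z_{ik}$ be the sum in (a). The symbol $k$ is high in direction $k-1$ and low in direction $k$. Its count in row $i$ therefore changes by $z_{i,k-1}-z_{ik}$. This is zero in a non-origin row, proving (a).

Since origin rows have $u^i=0$,
$$\sum_{i,j}(u^i_{k_j}-\lambda_j)\Delta_{ij}
=\sum_{i:u^i\ne0}z_i\,(u^i_0+u^i_1+u^i_2)-\sum_j\lambda_j\sum_i\Delta_{ij}=0.$$
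Every term on the left is nonpositive by condition 1. Hence every term vanishes, proving (b).

Summing $\Delta$ over the columns of a line now gives the first assertion of (c). For the second, compute $z_i$ in a direction other than that of the valve column. Condition 2 shows that $z_i\ge0$ at positive points and $z_i\le0$ at negative points.

If $Z=0$, these signs give $z_i=0$ in every non-origin row. The tied cells of one row in one direction are all low or all high. This includes the valve line, which has width one. Their $\Delta$-values thus have a common sign and sum to zero, so they vanish. In the origin rows $\Delta\ge0$, and the column sums force these values to vanish too. ∎

For the converse, let $n_j$ be the width of the line of column $j$. Call a real vector $z$, indexed by all rows, *admissible* if it sums to zero over the rows on each line, and
$$x_{ij}:=\mathbf 1\{X_{ij}\text{ is high}\}+z_i/n_j\in[0,1]$$
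for every tied cell. Let $p^z$ make each tied cell high with probability $x_{ij}$ and low otherwise, and let it agree with $X$ elsewhere.

**Lemma 2.** *If $z$ is admissible, then $p^z\in\mathcal P(X)$. If in addition $z$ is integral and $X$ is $n\times n$, then*
$$\ln|\mathbf T(X)|\ge H(p^z)-3\gamma n\ln n.$$

*Proof.* The expected number of high cells in each column is unchanged. Row $i$ gains $z_i$ high cells in each of the three directions, so its symbol counts are unchanged too.

If $z$ is integral, the numbers $x_{ij}$ on the tied cells of each direction have integer row and column sums. Replace them, separately in the three directions, by any zero-one matrices with the same sums. The same computation shows that the result belongs to $\mathbf T(X)$. Now apply Theorem 1 three times. ∎

### B. A Doubling Circuit

Fix $L\ge3$. The *circuit* consists of the following points, with weights $\omega$. Each sign $\pm$ gives two points of the same weight.

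| Level | Points | Weight $\omega$ |
|---|---|---|
| $0$ | $(1,-1,0)$ | $1$ |
| $0$ | $(1,0,-1)$, $(0,-1,1)$ | $-1$ |
| $1\le t\le L$ | $\pm2^{-t}(1,1,-2)$ | $2^{t-1}$ |
| $1\le t<L$ | $\pm2^{-t}(1,0,-1)$, $\pm2^{-t}(0,1,-1)$ | $-2^{t-1}$ |
| $L$ | $\pm2^{-L}(1,-1,0)$ | $-2^{L-1}$ |

**Lemma 3.** *A real function on the circuit sums to zero on every line other than the axes if and only if it is a multiple of $\omega$. If the origin is given weight $F=2^L-1$, then $\omega$ also sums to zero on the axes.*

*Proof.* See Appendix B. ∎

Let $M,N,S$ be positive integers with $MN\ge4$. Choose $L$ so that $MN<2^L\le2MN$. Then
$$MN\le F<2MN.$$
For $v\in\{0,1,2\}$, define an ordered array $X_v(M,N,S)$ as follows.

- The origin labels $S$ rows, and each axis has width $N$.
- A circuit point of level $t$ labels $2\lceil M2^{(t-L)/2}\rceil$ rows and has the sign of its weight.
- A line $(k,\pm2^{-t})$ that meets the circuit has width $\lceil N2^{(t-L)/2}\rceil$.
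- As an exception, the point $u^*=\frac14(1,1,-2)$ labels exactly two rows, and the line $(0,\frac14)$ has width one. Its column is the valve column. In this column the first $v$ rows of $u^*$ are low and the other $2-v$ are high.

All other cells follow conditions 1 and 2. In particular, $X_v$ and $X_{v+1}$ differ in exactly one cell.

Each level has at most six points and six lines, and $\sum_{s\ge0}2^{-s/2}=2+\sqrt2$. Hence
$$\#\{\text{non-origin rows}\}\le41M+12(L+1),\qquad
\#\{\text{columns}\}\le24N+6(L+1).\tag{2}$$

**Lemma 4.**

*(a) The only random array that matches $X_0$ is $X_0$. The only deterministic array that matches $X_1$ is $X_1$.*

*(b) Let $v\in\{1,2\}$. Any numbers $z_i\in[0,N]$ on the origin rows with sum $vF/2$ extend to an admissible vector for $X_v$. For $v=2$ the added coordinates can be chosen integral.*

*Proof.* (a) Let $p$ match $X_v$. By Lemmas 1 and 3, $Z=\theta\omega$ with $\theta=Z(1,-1,0)\ge0$. The point $u^*$ has weight $2$. Computing $Z(u^*)$ in the valve column gives
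$$0\le2\theta\le v.\tag{3}$$
If $v=0$, then $\theta=0$. If $v=1$ and $p$ is deterministic, then $\theta$ is an integer, so again $\theta=0$. In both cases Lemma 1(d) gives $p=X_v$.

(b) Put $\theta=v/2$. Give $z_i=1$ to the rows of $u^*$ that are low in the valve column, and $z_i=0$ to its other rows. At every other circuit point $u$, split $\theta\omega(u)$ among its rows into parts of the same sign. Each part should have absolute value at most the least width of a line through $u$. By Lemma 3, any such choice is admissible.

The splitting is possible, with integer parts when $\theta=1$, provided the number of rows times the least width is at least $|\omega(u)|$. At levels $t\le2$ this holds because there are at least two rows and $|\omega(u)|\le2$. A point of level $t\ge3$ avoids the valve line, so the product is at least
$$2M2^{(t-L)/2}\cdot N2^{(t-1-L)/2}=2^{t-1/2}\,\frac{2MN}{2^L}\ge2^{t-1}.\qquad∎$$

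### C. Entropy and Cardinality

**Theorem 3.** *For all sufficiently large $n$ there are ternary $n\times n$ arrays $X_0,X_1,X_2$, each differing from the next in one cell, such that*

*(a) $\mathcal P(X_0)=\{X_0\}$, and hence $H^*(X_0)=0$;*

*(b) $\mathbf T(X_1)=\{X_1\}$, but $H^*(X_1)\ge n^2/500$;*

*(c) $\ln|\mathbf T(X_2)|\ge n^2/500$.*

*Proof.* Take $M=\lfloor n/80\rfloor$ and $N=\lfloor n/25\rfloor$, so that $L=O(\ln n)$. Choose $S$ to make the number of rows equal to $n$. By (2), for large $n$ we have $S\ge0.48n$ and there are at most $n$ columns. Add constant columns to make the arrays square. These columns are fixed by their own counts.

Lemma 4(a) gives part (a) and the uniqueness in part (b).

For $v=1,2$, divide $vF/2$ among the origin rows as equally as possible, using integers when $v=2$. For large $n$, each origin row satisfies
$$\frac{z_i}{N}\le\frac{2M}{S}+\frac1N\le\frac1{16}.$$
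Extend $z$ by Lemma 4(b). An origin row has $3N$ tied cells, each high with probability $z_i/N$. Since $h(x)\ge x\ln16$ for $0\le x\le1/16$,
$$H(p^z)\ge\frac{3vF}{2}\ln16\ge\frac32MN\ln16\ge0.00207\,n^2\tag{4}$$
for large $n$. Lemma 2 now gives the bounds in (b) and (c). ∎

Thus the largest ternary gap is $\Theta(n^2)$, and $I^*$ is not in general the exponent in (1), even for pairs $\mathcal H\subseteq\mathcal G$. The theorem also rules out any ternary analogue of Theorem 2(a).

The main theorem of [1] assumes that all degrees have the same order. Imposing this on every symbol does not remove the gap.

**Corollary 1.** *For all sufficiently large $n$ there is a ternary $n\times n$ array with gap at least $n^2/8000$, in which every symbol occurs at least $\lfloor n/12\rfloor$ times in every row and every column.*

*Proof.* For arrays $X,Y$ and distinct symbols $a,b$, consider
$$X'=\begin{pmatrix}X&b\\ a&Y\end{pmatrix},$$
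where the off-diagonal blocks are constant. The type determines the count of $a$ in the bottom rows minus its count in the right columns. This difference equals the count in the lower left block minus the count in the upper right block. In $X'$ it is the full area of the lower left block. That block is therefore constant throughout $\mathcal P(X')$. The same holds for the upper right block, using $b$.

Both the polytope and the class of $X'$ are thus products, and $\Gamma(X')=\Gamma(X)+\Gamma(Y)\ge\Gamma(X)$.

Let $Y_{ij}=i+j\bmod3$ have order $s=3\lfloor n/12\rfloor$. Start with $X_1$ of order $n-3s\ge n/4$, and apply the operation three times, with $(a,b)=(0,1),(1,2),(2,0)$. Each original row and column meets a constant block of each symbol. Each new row and column meets a copy of $Y$. ∎

## VI. Large Alphabets

We now show that, for large alphabets, almost all of the available entropy can be spurious. We start with an array that is alone in its class, and a random array of high entropy whose type is nearly the same. Copies of $X_1$ then absorb the difference between the types.

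The *row defects* of $p$ relative to $X$ are
$$e_i(a)=\sum_jp_{ij}(a)-|\{j:X_{ij}=a\}|.$$
Column defects are defined in the same way.

**Lemma 5.** *Let $X$ have $S$ rows and satisfy $\mathbf T(X)=\{X\}$. Let $M,N$ be positive integers with $MN\ge4$ and $2M\le S$, and define $L$ as in Section V. Suppose the row defects of $p$ vanish outside a set of $\kappa$ symbols and satisfy*
$$\sum_ie_i(a)=0,\qquad |e_i(a)|\le\frac{MN}{2S}.$$
*Then $X$ and $p$ can be extended to $X'$ and $p'$ by adding at most $41M+12(L+1)$ rows, at most $\kappa(24N+6(L+1))$ columns, and $\kappa+2$ symbols, so that:*

- *$\mathbf T(X')=\{X'\}$;*
- *all rows and all new columns have zero defects;*
- *the defects of the old columns are unchanged.*

*Proof.* See Appendix C. ∎

**Theorem 4.** *There is an absolute constant $C$ such that, for every $q\ge3$ and all $n\ge n_0(q)$, some $n\times n$ array $X$ over $q$ symbols satisfies*
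$$\mathbf T(X)=\{X\}\qquad\text{and}\qquad H^*(X)\ge(\ln q-2\ln\ln q-C)\,n^2.$$

Every array over $q$ symbols has gap at most $n^2\ln q$, so the leading term is best possible.

*Proof.* By increasing $C$, we may assume that $g=\lceil\ln q\rceil$ is at least $500$. Put
$$m=g^2,\qquad w=\Big\lfloor\frac{q-4}{12m}\Big\rfloor,\qquad B=bwm^2,$$
where $b$ is a large integer.

*The initial array.* Label $B$ rows by triples $x=(x_0,x_1,x_2)$ of integers with $0\le x_0<w$ and $0\le x_1,x_2<m$, using each triple $b$ times. Write $\bar x=x_0+w(x_1+x_2)$. Label $B$ columns by triples $y$ in the same way, and set
$$X_{xy}=\bar x+\bar y.$$
The symbols lie in $\{0,\dots,\kappa-1\}$, where $\kappa=4mw$.

For any array $Y$ on these symbols, expanding the square shows that the sum of $(Y_{xy}-\bar x-\bar y)^2$ over all cells depends only on the type of $Y$. This sum vanishes only at $Y=X$. Hence $\mathbf T(X)=\{X\}$.

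*The random array.* Let $\xi,\xi'$ be independent and uniform on $\{0,\dots,w-1\}$, and let $p_{xy}$ be the law of
$$\xi+\xi'+w(x_1+x_2+y_1+y_2).$$
Then $H(p)\ge B^2\ln w$.

Let $\nu$ be the law of $\bar y$ for a uniform column. We have $\nu(t)=\tau(\lfloor t/w\rfloor)/w$, where $\tau$ is the triangular law of $y_1+y_2$. Consecutive values of $\tau$ differ by at most $m^{-2}$. Hence
$$|\nu(t)-\nu(t')|\le\frac1{wm^2}\qquad\text{whenever }|t-t'|<w.$$
The defect of a row labeled $x$ is
$$e_x(a)=B\Big[\mathbb E\,\nu\big(a-\xi-w(x_1+x_2)\big)-\nu\big(a-x_0-w(x_1+x_2)\big)\Big].$$
It has absolute value at most $b$, and its sum over $x_0$ is zero. The same holds for columns.

*Removing the defects.* Take $M=B/g$ and $N=4gb$. Then $MN=4Bb$ and $\kappa N=16B/g$. The numerical hypotheses of Lemma 5 hold whenever $B\le S\le2B$.

Apply the lemma once. It adds at most $41B/g+O_q(\ln b)$ rows and $384B/g+O_q(\ln b)$ columns. For large $b$ there are now at most $2B$ columns, so we may apply it again to the transpose. All defects then vanish.

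The resulting array is alone in its class and has maximum entropy at least $B^2\ln w$. It uses at most $3\kappa+4\le q$ symbols. For large $b$, both of its dimensions are at most $(1+426/g)B$.

Given $n$, choose the largest $b$ with $(1+426/g)B\le n$. Pad to order $n$ by successively adding constant rows and columns. For large $n$ we have $B\ge(1-427/g)n$. Since $\ln w\le g$, the maximum entropy is at least
$$(1-854/g)\,n^2\ln w\ge(\ln w-854)\,n^2.$$
Finally, $\ln w=\ln q-2\ln\ln q-O(1)$. ∎

## VII. Hardness and Rate-Distortion

One might try to replace $H^*$ by another efficiently computable estimate. The next result excludes this unless $\mathrm P=\mathrm{NP}$. Its input is a member of the class, so the class is known to be nonempty.

**Theorem 5.** *Given a ternary $n\times n$ array $X$, it is NP-hard to distinguish $|\mathbf T(X)|=1$ from $|\mathbf T(X)|\ge e^{n^2/500}$.*

*Proof.* We reduce from Numerical Three-Dimensional Matching, which is NP-complete [16, Problem SP16]. After subtracting the target from one list, an instance consists of three lists of integers $(a_i),(b_i),(c_i)$, each of length $m\ge2$, with total sum zero. The question is whether they can be partitioned into zero-sum triples, each containing one entry from each list.

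Let $n$ be the larger of $m^4$ and a sufficiently large constant. Choose $M,N,L$ as in Theorem 3.

*Preparing the numbers.* Let $A$ be one more than the sum of the absolute values of all entries. Add $A$ to every $a_i$, add $2mA$ to every $b_i$, and subtract $(2m+1)A$ from every $c_i$. This preserves the answer. Arrange the entries as
$$(\sigma_1,\dots,\sigma_{3m})=(c_1,\ b_1,\dots,b_m,\ a_1,\dots,a_m,\ c_2,\dots,c_m).$$

No nonempty proper interval of this sequence has sum zero. Indeed, suppose an interval contains $n_a,n_b,n_c$ entries of the three lists. Its sum differs from
$$A\big[(n_a-n_c)+2m(n_b-n_c)\big]$$
by less than $A$. It can vanish only if $n_a=n_b=n_c$. An interval that meets all three lists contains all the $a_i$ or all the $b_i$. Equal positive counts therefore force the whole sequence.

Rescale all entries by a positive rational so that $\sum_s|\sigma_s|<2^{-L}$, and put $y_s=1+\sigma_1+\dots+\sigma_s$. Then every $\sigma_s$ is nonzero, and $y_0=y_{3m}=1$. The numbers $y_0,\dots,y_{3m-1}$ are distinct and lie in $(7/8,9/8)$.

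Let $k_s$ be $0$, $1$ or $2$ according as $\sigma_s$ comes from $(a_i)$, $(b_i)$ or $(c_i)$. The chosen order gives $k_1=k_{3m}=2$ and $k_{s+1}\ne k_s+1$ in $\mathbb Z_3$.

*The array.* Delete $(1,-1,0)$ from the circuit and add the following points.

- For $1\le s\le3m$, add a positive point $P_s$ with coordinates $\sigma_s,\ y_{s-1},\ -y_s$ in positions $k_s,\ k_s+1,\ k_s+2$.
- For $1\le s<3m$, add a negative point $Q_s$ with $-y_s$ in position $k_s+2$, with $y_s$ in position $k_{s+1}+1$, and with zero in the remaining position.
- For each distinct zero-sum triple $(a_i,b_j,c_l)$, add that triple as a negative point. There are at most $m^2$ such *triple points*.

Give each new point $m$ rows and each new line one column. Build the ordered array $X$ as in Theorem 3, with $v=2$. We have added only $O(n^{3/4})$ rows and columns, so we can still make $X$ of order $n$ with $S\ge0.48n$. The construction takes polynomial time.

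*If there is no partition.* Let $Y\in\mathbf T(X)$, and let $Z$ be the integer-valued function from Lemma 1. For $1\le s<3m$, the line $(k_s+2,-y_s)$ contains only $P_s$ and $Q_s$. The line $(k_{s+1}+1,y_s)$ contains only $Q_s$ and $P_{s+1}$. Hence there is an integer $\theta$ with $Z(P_s)=\theta$ and $Z(Q_s)=-\theta$ throughout.

The points $P_1$ and $P_{3m}$ replace the deleted point on the lines $(0,1)$ and $(1,-1)$. No other new incidence occurs on a non-axis line of the circuit. Lemma 3 therefore gives $Z=\theta\omega$ on the remaining circuit points, and (3) gives $\theta\in\{0,1\}$.

Now consider the lines $(k_s,\sigma_s)$. Their equations say that the triple points, taken with the nonnegative integer multiplicities $-Z$, use each value exactly $\theta$ times as often as it occurs in its list. Thus $\theta=1$ would give a partition. So $\theta=0$, all these multiplicities vanish, and $Y=X$ by Lemma 1(d).

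*If there is a partition.* Keep the weights $\omega$ on the remaining circuit points. Give weight $1$ to each $P_s$ and weight $-1$ to each $Q_s$. Give each triple point minus its multiplicity in the partition, and give the origin weight $F+m$.

These weights sum to zero on every non-axis line. Their total is zero, so they also sum to zero on the axes. Split them among the rows as in Theorem 3, using values in $\{0,\pm1\}$ at the new points. For large $n$, the origin rows still satisfy $z_i/N\le1/16$. We obtain an integral admissible vector satisfying (4), and Lemma 2 gives $|\mathbf T(X)|\ge e^{n^2/500}$. ∎

The converse bound of [1] subtracts the exponent of a distortion ball from the maximum entropy. Its ternary analogue fails, and the hardness persists at positive distortion.

**Corollary 2.** *Fix $0\le d\le10^{-4}$.*

*(a) For all sufficiently large $n$, some ternary $n\times n$ array $X$ has $R(X,d)=0$, although*
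$$n^{-2}H^*(X)-h(d)-d\ln2\ge1/2000.$$

*(b) Given a ternary array $X$, it is NP-hard to distinguish $R(X,d)=0$ from $R(X,d)\ge1/2000$.*

*Proof.* A ball of radius $d$ lies inside a ternary Hamming ball of radius $dn^2$. It therefore has at most $\exp\big(n^2(h(d)+d\ln2)\big)$ elements. In the stated range, $h(d)+d\ln2<0.0011$. A class of size at least $e^{n^2/500}$ thus has rate at least $0.0009$, while a class of size one has rate zero. Apply Theorems 3(b) and 5. ∎

## VIII. Summary

For a single graph, maximum entropy counts every edge-type class, and it depends on the degrees with optimal Hölder exponent $1/2$. For the joint type of two graphs, both counting and continuity fail at order $n^2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time estimate restores the count. A theory that counts exact joint edge-types by their entropy must therefore restrict the types it admits, and Corollary 1 shows that linear degrees in every symbol are not a sufficient restriction. These results do not exclude approaches to binary graph compression that avoid counting exact joint types.

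We have not optimized the constants. We leave open the largest normalized gap for three symbols, and whether the term $2\ln\ln q$ in Theorem 4 can be removed.

## Appendix

### A. Proof of Theorem 2

(a) We may assume $D>0$. Let $p$ and $p'$ be the matrices of edge probabilities that attain $H^*(T)$ and $H^*(T')$. Regard $p-p'$ as a flow on $2n$ nodes, one for each row and each column. A positive entry sends flow from its row to its column, and a negative entry sends flow in the opposite direction.

Cancel flow around directed cycles until none remains. This leaves a matrix $f$ with the same row and column sums as $p-p'$, in which each $f_{ij}$ lies between $0$ and $p_{ij}-p'_{ij}$. Hence $p'+f\in\mathcal P(T)$.

Order the nodes so that all flow goes forward. Let $\ell_{ij}$ be the distance between row $i$ and column $j$ in this order. The total supply is $D/2$, so at most $D/2$ units leave any initial segment. Summing over these segments gives
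$$\sum_{i,j}\ell_{ij}|f_{ij}|\le nD.$$

Concavity and symmetry of $h$ give $|h(x)-h(y)|\le h(|x-y|)$. Also $h(x)\le sx+\ln(1+e^{-s})$ for every real $s$. At most $2n$ cells have any given value of $\ell_{ij}$. Thus, for $\beta>0$,
$$
\begin{aligned}
H^*(T')-H^*(T)&\le\sum_{i,j}h(|f_{ij}|)\\
&\le\beta nD+2n\sum_{\ell\ge1}\ln(1+e^{-\beta\ell})
\le\beta nD+\frac{\pi^2n}{6\beta}.
\end{aligned}
$$
The last step uses $\int_0^\infty\ln(1+e^{-s})\,ds=\pi^2/12$. Taking $\beta=\pi/\sqrt{6D}$ and exchanging $T$ and $T'$ proves the first bound.

The set $\mathbf T_\delta(T)$ is a union of at most $(n+1)^{2n}$ classes. Each has $D\le2\delta n^2$ and at most $e^{H^*(T')}$ members. Since $\pi\sqrt{4/3}<4$, the second bound follows.

(b) Let $m$ be the least even integer with $m^{-2}<\delta$. Then $m\le1.2/\sqrt\delta$. Let $n$ be a multiple of $m^2$, and divide the rows and the columns into $m$ equal groups.

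Let $\mathcal G$ equal one on block $(s,t)$ if $t\le s$, and zero otherwise. Let $T$ be its edge-type. All degrees lie between $n/m$ and $n$. Give the cells of block $(s,t)$ weight $s-t+\frac12$. The weighted sum of a matrix is determined by its row and column sums, and $\mathcal G$ is its unique maximizer on $[0,1]^{n\times n}$. Hence $H^*(T)=0$.

Put $x_s=\min(s,m-s)/m$ for $0\le s\le m$. For $1\le s<m$, replace the entries of block $(s,s)$ by $1-x_s$ and those of block $(s,s+1)$ by $x_s$. Row sums are unchanged. A column sum in group $t$ changes by
$$\frac nm(x_{t-1}-x_t)=\pm\frac n{m^2},$$
which is an integer of absolute value less than $\delta n$.

We have $h(x)\ge2x\ln2$ on $[0,\frac12]$ and $\sum_sx_s=m/4$. The new matrix therefore has entropy at least
$$\frac{n^2\ln2}{m}\ge0.57\sqrt\delta\,n^2.$$
Theorem 1 completes the proof for large $n$. ∎

### B. Proof of Lemma 3

Let $Z$ sum to zero on every non-axis line, and put $\theta=Z(1,-1,0)$. Write $A_t^\pm=\pm2^{-t}(1,1,-2)$. We go through all the non-axis lines that meet the circuit.

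1. The lines $(0,1)$ and $(1,-1)$ each contain two points. They give $Z(1,0,-1)=Z(0,-1,1)=-\theta$.
2. The lines $(2,-1)$ and $(2,1)$ each contain two points. They give $Z(A_1^\pm)=\theta$.
3. For $1\le t<L$, the lines $(0,\pm2^{-t})$ and $(1,\pm2^{-t})$ each contain $A_t^\pm$ and one other point. They give the value $-Z(A_t^\pm)$ at both $\pm2^{-t}(1,0,-1)$ and $\pm2^{-t}(0,1,-1)$.
4. For $1\le t<L$, the line $(2,\mp2^{-t})$ contains those two points and $A_{t+1}^\pm$. It gives $Z(A_{t+1}^\pm)=2Z(A_t^\pm)$.
5. The line $(0,\pm2^{-L})$ contains $A_L^\pm$ and $\pm2^{-L}(1,-1,0)$. It gives the value $-2^{L-1}\theta$ at the latter point.
6. The line $(1,\pm2^{-L})$ contains $A_L^\pm$ and $\mp2^{-L}(1,-1,0)$. Its equation is then already satisfied.

Thus the equations hold exactly when $Z=\theta\omega$.

The total weight of the circuit is
$$-1-\sum_{t=1}^{L-1}2^t=-F.$$
With the origin included, the total is zero. The lines of one direction partition the plane, so the sum on the axis of that direction is zero as well. ∎

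### C. Proof of Lemma 5

Let $I$ and $J$ be the rows and columns of $X$, and let $K$ be the given set of $\kappa$ symbols. Introduce new symbols $\ast$, $\circ$, and $a'$ for each $a\in K$.

For each $a\in K$, take a copy of $X_1(M,N,S)$ and rename its symbols $0,1,2$ as $a,\ast,a'$. Append these copies to $X$ on disjoint sets of new columns. Identify the origin rows of every copy with $I$, and let all copies share one set $I'$ of non-origin rows. Fill $I'\times J$ with $\circ$. This defines $X'$, and the size bounds follow from (2).

*Uniqueness.* Let $Y\in\mathbf T(X')$. The symbol $\circ$ can occur only in $I'\times J$, and its total count forces it to fill that block. The columns of copy $a$ can contain only $a,\ast,a'$.

In a row of $I'$, the symbols $a$ and $a'$ can therefore occur only within copy $a$. Their counts within that copy are correct, and hence so is the count of $\ast$. Thus the restriction of $Y$ to each copy matches $X_1$. By Lemma 4(a), $Y$ agrees with $X'$ on every copy. Its restriction to $I\times J$ then has the type of $X$, and so equals $X$.

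*The random array.* Use $p$ on $I\times J$, and keep the block $I'\times J$ constant. On each copy, use the random array $p^z$ given by Lemmas 2 and 4(b), with $z_i=F/(2S)$ on the origin rows. This creates no new defects.

In copy $a$, the $N$ columns of the axis $(0,0)$ have low symbol $a$ and high symbol $\ast$. In row $i\in I$, change the probability of $\ast$ in each of these columns to
$$\frac1N\Big(\frac F{2S}+e_i(a)\Big).$$
This is nonnegative because $|e_i(a)|\le MN/(2S)\le F/(2S)$. It is at most $F/(NS)\le2M/S\le1$.

Column counts are unchanged, since $\sum_ie_i(a)=0$. In row $i$, the expected count of $a$ decreases by $e_i(a)$, which cancels its defect. The expected count of $\ast$ increases by $\sum_{a\in K}e_i(a)$. This sum is zero, because the defects of a row sum to zero over all symbols. All row defects therefore vanish. ∎

## References

Statement numbers in [1] and [4] refer to the arXiv versions.

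[1] R. Bustin and O. Shayevitz, "On lossy compression of directed graphs," *IEEE Trans. Inf. Theory*, vol. 68, pp. 2101–2122, 2022. arXiv:2111.13929.

[2] R. Bustin and O. Shayevitz, "On lossy compression of binary matrices," *Proc. IEEE ISIT*, 2017.

[3] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[4] A. Barvinok, "On the number of matrices and a random matrix with prescribed row and column sums and 0-1 entries," *Adv. Math.*, vol. 224, 2010. arXiv:0806.1480.

[5] P. Brändén, J. Leake and I. Pak, "Lower bounds for contingency tables via Lorentzian polynomials," arXiv:2008.05907.

[6] H. Lyu and S. Mukherjee, "Large random matrices with given margins," arXiv:2407.14942.

[7] R. J. Gardner, P. Gritzmann and D. Prangenberg, "On the computational complexity of determining polyatomic structures by X-rays," *Theoret. Comput. Sci.*, vol. 233, 2000.

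[8] M. Chrobak and C. Dürr, "Reconstructing polyatomic structures from discrete X-rays: NP-completeness proof for three atoms," *Theoret. Comput. Sci.*, vol. 259, 2001.

[9] C. Dürr, F. Guiñez and M. Matamala, "Reconstructing 3-colored grids from horizontal and vertical projections is NP-hard," arXiv:0904.3169.

[10] J. A. De Loera and S. Onn, "All linear and integer programs are slim 3-way transportation programs," *SIAM J. Optim.*, vol. 17, 2006.

[11] A. Alpers, P. Gritzmann and L. Thorens, "Stability and instability in discrete tomography," in *Digital and Image Geometry*, LNCS 2243, Springer, 2001.

[12] B. van Dalen, "Stability results for uniquely determined sets from two directions in discrete tomography," *Discrete Math.*, vol. 309, 2009.

[13] P. C. Fishburn, J. C. Lagarias, J. A. Reeds and L. A. Shepp, "Sets uniquely determined by projections on axes II. Discrete case," *Discrete Math.*, vol. 91, 1991.

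[14] G. Simons, "An unexpected expectation," *Ann. Probab.*, vol. 5, 1977.

[15] D. R. Karger and M. S. Levine, "Finding maximum flows in undirected graphs seems easier than bipartite matching," *Proc. ACM STOC*, 1998.

[16] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.
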